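# Exact Exponents for Concave Integer Programming with Small Treedepth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programming with a separable convex objective is fixed-parameter tractable in the largest entry $a$ of the constraint matrix and its primal or dual treedepth $d$. We determine what remains of this result for concave objectives given by oracles, when $a$ and $d$ are fixed and the $n$ variables have finite bounds.

For primal treedepth $d\ge3$, a separable concave function can be minimized with $O(n^{2^{d-2}})$ operations, and every randomized algorithm needs $\Omega(n^{2^{d-2}})$ evaluations of its summands. For dual treedepth $d$, and an objective that is linear except in one concave variable, $\Theta(n^{2^d-1})$ evaluations are necessary and sufficient. The lower bounds are unconditional and use matrices with entries $0,\pm1$. Thus a single concave variable destroys fixed-parameter tractability.

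The dual result rests on a tight bound for the number of vertices of certain projections of the integer hull. We also obtain exact exponents for multi-stage stochastic, $n$-fold and parametric integer programs with bounded entries.

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in X\},\qquad X:=\{x\in\mathbb Z^n\mid Ax=b,\ l\le x\le u\},\tag{IP}$$

where $A\in\mathbb Z^{m\times n}$, $m\le n$, has entries of absolute value at most $a$, and $b,l,u$ are integer vectors. The *primal graph* of $A$ joins two columns if some row is nonzero in both. The *dual graph* is the primal graph of $A^\top$. Their treedepths are $\mathrm{td}_P(A)$ and $\mathrm{td}_D(A)$.

Eisenbrand, Hunkenschröder, Klein, Koutecký, Levin and Onn [1] solve (IP) for every separable convex $f$ given by a comparison oracle. Their running time is $g(a,d)\,\mathrm{poly}(n,L)$, where $d$ is the smaller treedepth and $L$ is the input length. To show that convexity is needed, they prove NP-hardness for separable concave $f$ and $A=(1\cdots1)$.

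That example has primal treedepth $n$, and all its summands are concave. So their theorem might still extend in two ways: to separable concave objectives when $\mathrm{td}_P(A)$ is small, and to objectives with few concave variables when $\mathrm{td}_D(A)$ is small. We show that both problems are polynomial for fixed parameters, that neither is fixed-parameter tractable, and we find their exponents.

We also use the level heights introduced in [1]. A matrix has primal or dual *shape* $(k_1,\dots,k_\ell)$ if each component of the corresponding graph has a treedepth decomposition with $\ell$ levels of at most these heights (Definition 5). Treedepth $d$ is the shape $(1,\dots,1)$ of length $d$. Put

$$K:=\prod_{i=1}^{\ell}(k_i+1),\qquad E:=\prod_{i=1}^{\ell-1}(k_i+1).$$

Asymptotic notation hides constants that depend on the fixed parameters. Lower bounds on evaluations apply to randomized algorithms that return an optimum with probability at least $2/3$. These algorithms may query real points and have unlimited computing power.

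**Theorem 1 (Primal treedepth).** *Fix $a\ge1$ and $d\ge3$. Let $f(x)=\sum_j f_j(x_j)$, where each $f_j$ is concave on $[l_j,u_j]$ and has its own evaluation oracle. If $\mathrm{td}_P(A)\le d$, then (IP) can be solved with $O(n^{2^{d-2}})$ arithmetic operations and evaluations. In the worst case, $\Omega(n^{2^{d-2}})$ evaluations are necessary.*

*If instead $A$ is given with a primal layout of a fixed shape with $\ell\ge2$ and $k_\ell\ge2$, both bounds hold with exponent $E$.*

In the dual case we allow a concave function of several linear forms with small coefficients, plus one arbitrary linear form. A *lower face* of a polytope in $\mathbb R^p\times\mathbb R$ is a face that minimizes $(t,\omega)\mapsto\omega-yt$ for some $y\in\mathbb R^p$.

**Theorem 2 (Dual treedepth).** *Fix $a\ge1$, a shape, and integers $p\ge1$ and $0\le p_0\le p$. Let $A$ have this dual shape and let $w\in\mathbb Z^n$. Let $C\in\mathbb Z^{p\times n}$ have entries of absolute value at most $a$, and let $p_0$ of its rows be distinct unit vectors.*

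*(a) The largest possible number of lower vertices of $\mathrm{conv}\{(Cx,wx)\mid x\in X\}$ is $\Theta(n^{pK-p_0})$.*

*(b) Let $f(x)=wx+\varphi(Cx)$, where $\varphi:\mathbb R^p\to\mathbb R$ is concave and has an evaluation oracle. Then (IP) can be solved in polynomial time with $O(n^{pK-p_0})$ evaluations. In the worst case, $\Omega(n^{pK-p_0})$ evaluations are necessary.*

The dual graph may be disconnected, which affects the exponent when $p\ge2$. For one concave variable and dual treedepth $d$, the exponent is $2^d-1$. The running time is then $n^{2^d}\beta^{O(1)}$, where $\beta$ is $\log n$ plus the largest bit length in the input. For $p\ge2$ we do not optimize the running time.

In the model of [1], the lower bounds have the following consequence.

**Corollary 3 (One concave variable).** *Let $f$ be linear except for one concave summand, and given by a comparison oracle. Then (IP) needs $\Omega(n^{2^d-1})$ comparisons for dual treedepth $d\ge1$, and $\Omega(n^{2^{d-2}-1})$ comparisons for primal treedepth $d\ge3$. This holds when $A$ has entries $0,\pm1$ and all numbers have $O(\log n)$ bits.*

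The main step is Theorem 2(a). An edge of the integer hull can involve a number of variables that grows with $a$, so counting edge directions gives an exponent that depends on $a$. We instead show that each lower face is specified by at most $pK$ columns and a bounded amount of further information.

### 1.1 Related Work

**Convex objectives.** The lower bounds of [1], and their refinements in [8], assume the Exponential Time Hypothesis and concern the factor $g(a,d)$. Ours concern the exponent of $n$. On the algorithmic side, fixed-parameter tractability has recently been extended to 4-block programs [9].

**Concave objectives.** De Loera, Hemmecke, Onn, Rothblum and Weismantel [4] maximize a convex function of a fixed number of linear forms over $n$-fold programs. They allow all forms to be arbitrary, and their exponent grows with the Graver complexity of the blocks. Melamed and Onn [10] show that the projection has boundedly many vertices when all forms and all edge directions are small. Lemma 8 uses their observation.

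For quadratic objectives, Del Pia [5] gives a polynomial algorithm for two-stage programs, and Herrmann [7] proves W[1]-hardness in the number of variables. The reflection argument in Lemma 7 is classical for integer hulls in fixed dimension [2]. Lemma 9 builds on the proximity of integer optima to a blockwise convexified relaxation, an idea of Cslovjecsek et al. [3].

**Large projections.** Rörig, Witte and Ziegler [11] construct zonotopes of dimension $D$ with planar sections that have $\Theta(n^{D-1})$ vertices. This is the closest continuous analogue of Theorem 2(a), for boundedly many rows; see also [13]. Our example uses their nested zigzag, which resembles the networks of Zadeh [12]. We choose its numbers so that the integer value function is exactly a parabola. Hiding a small dent in the objective is a standard oracle argument.

**Organization.** Section 2 proves the upper bounds. Section 3 applies the theorems to some familiar classes. Section 4 proves the lower bounds.

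## 2 Algorithms for Concave Objectives with Small Treedepth and Coefficients

We write $xy$ for the inner product. Matrices are given in sparse form. Arithmetic operations include comparisons and division with remainder.

### 2.1 Graver Bases and Layouts

Write $g\sqsubseteq x$ if $g_jx_j\ge0$ and $|g_j|\le|x_j|$ for all $j$. The *Graver basis* $\mathcal G(A)$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$.

**Proposition 4 ([1, Sections 2.1, 2.4 and 4.1]).**

1. *Every integer vector $x\in\ker A$ is a sum of elements $g\in\mathcal G(A)$ with $g\sqsubseteq x$, repetitions allowed.*
2. *For $g\in\mathcal G(A)$, the norm $\|g\|_\infty$ is bounded by a computable function of $a$ and $\mathrm{td}_P(A)$. The norm $\|g\|_1$ is bounded by a computable function of $a$ and $\mathrm{td}_D(A)$.*
3. *For fixed $a$ and $\mathrm{td}_D(A)$, a linear function can be minimized over $X$ in time $n\beta^{O(1)}$.*

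If $x,x'\in X$ and $g$ is a summand of $x'-x$ as in part 1, then $x+g$ and $x'-g$ lie in $X$.

**Definition 5 (Layout).** Let $k_1,\dots,k_\ell$ be positive integers. A *dual layout* of $A$ of shape $(k_1,\dots,k_\ell)$ is a rooted forest with its roots on level 1, such that:

- its leaves are the columns of $A$, and all lie on level $\ell+1$;
- every nonzero row is *held* by one inner node and vanishes outside the columns below that node;
- a node on level $i$ holds at most $k_i$ rows.

A *primal layout* of $A$ is a dual layout of $A^\top$.

A treedepth decomposition of the dual graph with level heights $k_1,\dots,k_\ell$ gives such a layout. Turn each path that forms a level into one node, and attach each column below the deepest row in which it is nonzero. Pad with empty nodes, and delete nodes with no column below them.

Conversely, a layout shows that the treedepth is at most $\sum_i k_i$. For fixed treedepth $d$, a layout of shape $(1,\dots,1)$ and length $d$ can be found in linear time [1, Section 2.2].

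### 2.2 Primal Treedepth

In a primal layout the leaves are rows, and a row involves only columns held by its ancestors. Call the nodes on level $\ell$ *scenarios*. Put $E_i:=\prod_{h=i}^{\ell-1}(k_h+1)$, so that $E_1=E$ and $E_\ell=1$.

**Lemma 6 (Few Scenarios).** *Let the layout be a single tree with $\ell\ge2$, and let $J$ be a set of linearly independent columns. There is a set $\Lambda$ of at most $k_1E_2$ scenarios with the following property. Every $x\in\mathbb R^J$ that satisfies the homogeneous rows below $\Lambda$ vanishes on the columns of $J$ held by the root.*

*Proof.* Delete the columns outside $J$. For a set $S$ of nodes on one level, let $Q(S)$ consist of the columns held by the root, by $S$, and by the ancestors of $S$. Call $S$ *sufficient* if every solution of the homogeneous rows below $S$ vanishes on $Q(S)$. By independence, the set $S_1$ containing only the root is sufficient.

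Let $S_i$ be sufficient with $i<\ell$, and put $Q:=Q(S_i)$. For each child $c$ of a node of $S_i$, let $W_c\subseteq\mathbb R^Q$ be the space of vectors that extend to a solution of the homogeneous rows below $c$. Rows below different children share only columns in $Q$, so $\bigcap_cW_c=\{0\}$. Hence some set $S_{i+1}$ of at most $|Q|$ children already has intersection $\{0\}$.

A solution of the homogeneous rows below $S_{i+1}$ therefore vanishes on $Q$. Restrict it to the subtree of one $c\in S_{i+1}$ and extend by zero. The result satisfies all homogeneous rows, so it is zero by independence. Thus $S_{i+1}$ is sufficient.

Finally, $|Q(S_1)|\le k_1$ and $|Q(S_{i+1})|\le(k_{i+1}+1)|Q(S_i)|$. So $\Lambda:=S_\ell$ has at most $|Q(S_{\ell-1})|\le k_1E_2$ elements. ∎

**Lemma 7 (Root Candidates).** *Let the layout be a single tree with $\nu$ scenarios, each with $O(1)$ rows. In time $O(\nu^{k_1E_2})$, or $O(1)$ if $\ell=1$, one can list integer assignments to the root columns such that every vertex of $\mathrm{conv}\,X$ agrees with one of them.*

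*Proof.* Let $G=O(1)$ be an integer bound on the $\ell_\infty$-norms in $\mathcal G(A)$. For a vertex $z$, let
$$J:=\{j\mid l_j+G\le z_j\le u_j-G\}.$$
The columns in $J$ are independent. Otherwise some $g\in\mathcal G(A)$ is supported on $J$, and $z\pm g\in X$.

Take $\Lambda$ from Lemma 6, or let it contain only the root if $\ell=1$. The root, $\Lambda$ and the ancestors of $\Lambda$ hold $O(1)$ columns. Once the values $z_j$ with $j\notin J$ are known for these columns, the rows below $\Lambda$ determine $z$ on the root.

So enumerate all sets $\Lambda$ of the allowed size. Declare each of the columns above either unknown or equal to one of the at most $2G$ values near its bounds. Solve the resulting linear system of constant size. If it determines an integer assignment to the root columns within their bounds, list that assignment. ∎

### 2.3 Dual Treedepth

Fix $w$ and assume $X\ne\emptyset$. Let $X(y)$ be the set of minimizers of $wx-yCx$ over $X$. The distinct sets $X(y)$ correspond one-to-one to the lower faces of the polytope in Theorem 2.

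These faces project to the *cells* $\mathrm{conv}\,CX(y)$, which form a polyhedral subdivision of $\mathrm{conv}\,CX$. Each cell is a face of a maximal cell, and maximal cells have the dimension of $\mathrm{conv}\,CX$. Let $\mu(X,C)$ be the number of cells.

The next two lemmas hold for any system of dual treedepth $O(1)$ and any $C$ with $O(1)$ rows, provided all matrix entries are bounded by $a$.

**Lemma 8 (Cells).**

1. *If $x,x'\in X(y)$, then $x'-x$ is a sum of elements $g\in\mathcal G(A)$ with $x+g\in X(y)$.*
2. *The numbers of vertices, of cells and of maximal cells are within constant factors of each other.*

*Proof.* Each summand $g$ from Proposition 4 has $x+g\in X$, so $(w-yC)g\ge0$. These numbers add up to zero, so all are zero. This proves part 1.

By part 1, every edge of the subdivision is parallel to a nonzero vector $Cg$ with $g\in\mathcal G(A)$. These vectors form a set $D$ of size $O(1)$, because $\|g\|_1=O(1)$.

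No two edges leave a vertex in the same direction, and a cell through a vertex is determined by its edges at that vertex. So each vertex lies in at most $2^{|D|}$ cells. The face of a cell that minimizes a linear function depends only on the signs of that function on $D$. So each cell has at most $3^{|D|}$ nonempty faces. Part 2 follows. ∎

**Lemma 9 (Releasing Rows).** *Split $Ax=b$ into $A'x=b'$ and $Rx=r$, where $R$ has $O(1)$ rows. Let $X'$ be the solution set without the rows $R$, and let $C'$ be $C$ with the rows $R$ appended. Then $\mu(X,C)=O(\mu(X',C'))$.*

*Proof.* By Lemma 8 it suffices to count the vertices for $(X,C)$. Let $t$ be one, say $CX(y)=\{t\}$.

Minimize $(w-yC)x$ over the points of $\mathrm{conv}\,X'$ with $Rx=r$. By linear programming duality, there are multipliers $\eta$ such that an optimum lies in the convex hull of $Y:=X'(y,\eta)$. In particular, $r\in\mathrm{conv}\,RY$.

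Let $x_Y\in Y$ minimize $\|r-Rx\|_2$, with ties broken lexicographically. This point depends only on $Y$. We show that $\|t-Cx_Y\|_1=O(1)$. Each of the $\mu(X',C')$ sets $Y$ then accounts for $O(1)$ vertices, which proves the lemma.

*The residual $e:=r-Rx_Y$ is bounded.* By Lemma 8(1), $e$ lies in the cone generated by the vectors $Rg$ with $g\in\mathcal G(A')$ and $x_Y+g\in Y$. By Carathéodory's theorem, $e=\sum_i\lambda_ih_i$ with $\lambda_i\ge0$ and linearly independent generators $h_i$.

The $h_i$ are bounded integer vectors in bounded dimension, so only $O(1)$ such families exist. Hence $\sum_i\lambda_i=O(\|e\|_2)$. The choice of $x_Y$ gives $\|e-h_i\|_2\ge\|e\|_2$, and so $eh_i\le\|h_i\|_2^2/2=O(1)$. Therefore
$$\|e\|_2^2=\sum_i\lambda_i\,eh_i=O(\|e\|_2),$$
which gives $\|e\|_2=O(1)$.

*Some point of $X(y)$ is close to $x_Y$.* Take $z\in X(y)$ with $\|z-x_Y\|_1$ minimal. The vector $(z-x_Y,-e)$ lies in the kernel of
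$$\tilde A:=\begin{pmatrix}A'&0\\R&I\end{pmatrix}.$$
This matrix has the same dual graph as $A$. Decompose the vector by Proposition 4 into elements $(g,h)\in\mathcal G(\tilde A)$.

Suppose that a summand has $h=0$. Then $Rg=0$ and $x_Y+g\in X'$, so
$$(w-yC)g=(w-yC-\eta R)g\ge0.$$
Thus $z-g\in X(y)$, and $z-g$ is closer to $x_Y$ than $z$ is. This is a contradiction.

So there are at most $\|e\|_1=O(1)$ summands, each of $\ell_1$-norm $O(1)$. Hence $\|z-x_Y\|_1=O(1)$. Since $t=Cz$, the claim follows. ∎

Now fix a dual layout. For a node $v$, let $X_v$ be the set of integer vectors on the columns below $v$ that satisfy their bounds and the rows held in the subtree of $v$. For a set $S$ of nodes on one level, define:

- $X_S:=\prod_{v\in S}X_v$;
- $C_S$ as the matrix formed by $C$ and the rows held by proper ancestors of $S$, restricted to the columns below $S$;
- $\mu(S):=\mu(X_S,C_S)$;
- $\rho(S)$ as the sum of $k_{\mathrm{level}(v)}$ over the distinct proper ancestors $v$ of $S$.

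Call the columns picked out by the $p_0$ unit rows of $C$ *special*. Call $S$ *admissible* if all special columns lie below $S$ and $|S|\le p+\rho(S)$. A *chain* is a sequence $S_1,\dots,S_i$ of admissible sets on levels $1,\dots,i$ in which each $S_h$ with $h<i$ is exactly the set of parents of $S_{h+1}$.

In a chain, $\rho(S_1)=0$ and $\rho(S_{h+1})=\rho(S_h)+k_h|S_h|$. By induction,

$$|S_i|\le p+\rho(S_i)\le p\prod_{h<i}(k_h+1).\tag{1}$$

**Lemma 10 (Selecting Nodes).** *We have $\mu(X,C)=O\big(\sum\mu(S')\big)$, where $S'$ ranges over the chains of length one. If a chain of length at most $\ell$ ends in $S$, then $\mu(S)=O\big(\sum\mu(S')\big)$, where $S'$ ranges over the sets that extend the chain by one level.*

*Proof.* In the first case let $U$ be the set of all roots, so that $\mu(X,C)=\mu(U)$. In the second case let $U$ be the set of all children of $S$. Then $\mu(S)=O(\mu(U))$ by (1) and Lemma 9. In both cases $C_U$ has $O(1)$ rows, so by Lemma 8 it suffices to count the maximal cells for $U$.

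Take a maximal cell, given by $X_U(y)=\prod_{v\in U}X_v(y)$. Let $V_v$ be the span of the vectors $C_U(x-x')$ with $x,x'\in X_v(y)$, extended by zeros. By maximality, $V:=\sum_vV_v$ is the span of all differences of points of $C_UX_U$.

Choose a minimal $S'\subseteq U$ with $\sum_{v\in S'}V_v=V$. Then $|S'|\le\dim V$. The vectors of $V$ vanish in every row of $C_U$ that is zero below $S'$. Hence

$$|S'|\le\#\{\text{rows of }C\text{ that are nonzero below }S'\}+\rho(S').\tag{2}$$

We enlarge $S'$ one node at a time.

- While a special column is not below $S'$, add the node of $U$ above it. This raises the first term in (2) by at least one.
- In the second case, while a node of $S$ has no child in $S'$, add one of its children. This raises $\rho(S')$ by at least one.

So (2) is preserved, and the final $S'$ is one of the sets in the claimed sum.

It remains to see that $S'$ and $X_{S'}(y)$ determine the cell. Suppose $X_{S'}(y')=X_{S'}(y)$. For $x,x'$ in this set,
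$$yC_{S'}(x-x')=w(x-x')=y'C_{S'}(x-x').$$
So $y-y'$ is orthogonal to $V$. Then $(y-y')C_Ux$ is constant on $X_U$, and $X_U(y')=X_U(y)$. ∎

### 2.4 The Proofs

*Proof of the upper bounds in Theorem 1.* We first treat a given layout of any fixed shape. A variable with a zero column is set to the better of its two bounds. The rows of a scenario have $O(1)$ distinct left-hand sides. In linear time we remove repetitions or detect infeasibility.

Let $v$ be a node on level $i$, and fix the variables held by its proper ancestors. The variables held in the subtree of $v$, with the rows below $v$, form an instance of shape $(k_i,\dots,k_\ell)$. Let $n_v$ count its rows and its summands of $f$. We solve it in time $O(n_v^{E_i})$.

If the instance is feasible, a concave objective attains its minimum at a vertex of the integer hull. So the list from Lemma 7 contains the root part of an optimum.

If $i=\ell$, test and evaluate the $O(1)$ candidates in time $O(n_v)$. Otherwise, substitute each of the $O(n_v^{k_iE_{i+1}})$ candidates, solve the children $c$ recursively, and keep the best feasible result. Each candidate costs
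$$O\Big(n_v+\sum_cn_c^{E_{i+1}}\Big)=O(n_v^{E_{i+1}}).$$
The total is $O(n_v^{(k_i+1)E_{i+1}})=O(n_v^{E_i})$. Summing over the roots gives $O(n^E)$.

For treedepth $d$ we can remove one level. Start from a layout of shape $(1,\dots,1)$ and length $d$. A scenario that holds a variable $x_j$ has a row $\alpha x_j+\gamma\xi=b_i$ with $\alpha\ne0$, where $\xi$ lists the variables of its proper ancestors. There are $O(1)$ possible pairs $(\alpha,\gamma)$.

If two siblings have the same pair, then their variables satisfy $x_{j'}=x_j+\delta$ on $X$ for a known $\delta$. If $\delta\notin\mathbb Z$, the instance is infeasible. Otherwise substitute for $x_{j'}$, intersect the bounds, and add the two concave functions. The entries remain bounded by $a$, because $x_j$ and $x_{j'}$ share no row.

After these merges, the children of each node on level $d-1$ hold $O(1)$ variables in total. Move these variables and the rows below them to that node. The new shape is $(1,\dots,1,O(1))$ of length $d-1$, so $E=2^{d-2}$. Our bound applies because $n_v$ counts the original summands. ∎

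*Proof of the upper bounds in Theorem 2.* By repeated use of Lemma 10,
$$\mu(X,C)=O\Big(\sum\mu(S_{\ell+1})\Big),$$
where the sum is over all chains of length $\ell+1$.

By (1), $S_{\ell+1}$ is a set of at most $pK$ columns. It contains the $p_0$ special columns, and it determines the whole chain. So there are $O(n^{pK-p_0})$ chains. Each $X_{S_{\ell+1}}$ is the set of integer points of a box, so $\mu(S_{\ell+1})\le3^{pK}$. This proves the upper bound in (a).

The function $(t,\omega)\mapsto\omega+\varphi(t)$ is concave and increasing in $\omega$. Its minimum over the projected polytope is therefore attained at a lower vertex. It suffices to list the lower vertices and evaluate $\varphi$ once at each.

We list them as in [4]. There are polynomially many integer vectors $g$ within the norm bound of Proposition 4. Those with $Cg\ne0$ define hyperplanes $\{y\mid(w-yC)g=0\}$ in $\mathbb R^p$. Off these hyperplanes, $CX(y)$ is a single point by Lemma 8(1). This point is locally constant, so it is constant on each open region of the arrangement.

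Each lower vertex is selected by a nonempty open set of $y$, and hence by some region. Since $p$ is fixed, we can sample all regions in polynomial time. We solve one linear integer program per sample and remove duplicates.

For $p=1$, the method of Eisner and Severance [6] uses only $O(1)$ linear optimizations per lower vertex. By Proposition 4(3), the time is then $n^{K-p_0+1}\beta^{O(1)}$. ∎

## 3 Applications

Throughout this section the matrix entries are bounded by a fixed $a$. The lower bounds use the examples of Section 4.

**Corollary 11 (2-stage stochastic IP).** *Fix $r\ge1$ and $s\ge2$. Consider programs with $r$ first-stage variables and at most $s$ variables per scenario, with possibly different blocks. In the model of Theorem 1, separable concave minimization takes $\Theta(n^{r+1})$ operations and evaluations.*

*Proof.* Apply Theorem 1 with shape $(r,s)$. ∎

This covers fixed-charge costs on nonnegative variables.

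**Corollary 12 (Parametric IP).** *The largest possible number of linear pieces of $\lambda\mapsto\min_{x\in X}(wx+\lambda x_1)$ is $\Theta(n^{2^d-1})$ for dual treedepth $d\ge1$. It is $\Theta(n^{2^{d-2}-1})$ for primal treedepth $d\ge3$.*

*Proof.* The dual case is Theorem 2(a). In the primal case, different pieces come from vertices of $\mathrm{conv}\,X$ with different values of $x_1$. Merge siblings as in Section 2.4, which only translates variables.

Once the root variables are fixed, a vertex restricts to a vertex of each child's integer hull. Apply Lemma 7 along the path to the node holding $x_1$. This leaves $O(\prod_{i<\ell}n^{E_i-E_{i+1}})=O(n^{E-1})$ values, where $E=2^{d-2}$. The program $P_{E-1}$ of Section 4 attains this bound. ∎

**Corollary 13 ($n$-fold IP).** *Let $A$ consist of a fixed number $r\ge1$ of linking rows and of possibly different diagonal blocks of bounded size. Let $C$ have $p$ rows and bounded entries. Then the largest possible number of lower vertices of $\mathrm{conv}\{(Cx,wx)\mid x\in X\}$ is $\Theta(n^{p+r})$.*

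*Proof.* Repeat the proof of Theorem 2(a) with $p_0=0$. Use one root holding the linking rows, and let the leaves be whole blocks with their own rows. Then $|S_2|\le p+r$.

The polytope $\mathrm{conv}\,X_{S_2}$ has bounded dimension and boundedly many edge directions. It therefore has $O(1)$ faces, and $\mu(S_2)=O(1)$. For the lower bound, take the direct sum of $D_{r+1}$ and $p-1$ copies of $D_1$ from Section 4. ∎

## 4 Lower Bounds

We build two programs, one with small dual treedepth and one with small primal treedepth. Each certifies that the value function of the other is a parabola.

### 4.1 Two Parabolas

Let $N\ge2$ and $\tau\ge1$. For $1\le j\le\tau$ and $0\le i<N$, put
$$B_j:=N^{j-1},\qquad c_{j,i}:=\begin{cases}iB_j&\text{if $i$ is even},\\(i+1)B_j-1&\text{if $i$ is odd}.\end{cases}$$
The map $\sigma_{j,i}(q):=c_{j,i}+(-1)^iq$ is a bijection from $\{0,\dots,B_j-1\}$ to $\{iB_j,\dots,(i+1)B_j-1\}$.

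The program $D_\tau$ has integer variables $0\le x_{j,i}\le B_j$ and the rows
$$\sum_ix_{j-1,i}=\sum_i(-1)^ix_{j,i}\qquad(2\le j\le\tau).$$
Its *output* is $t:=\sum_ix_{\tau,i}$, and its cost is $\sum_{j,i}c_{j,i}x_{j,i}$.

The program $P_\tau$ has integer variables $0\le q_j\le N^j-1$ and $0\le v^+_{j,i},v^-_{j,i}\le N^\tau$. With the constant $q_0:=0$, its rows are
$$q_j-(-1)^iq_{j-1}-v^+_{j,i}+v^-_{j,i}=c_{j,i}\qquad(1\le j\le\tau,\ 0\le i<N).$$
Its output is $q:=q_\tau$, and its cost is $\sum_{j,i}B_jv^+_{j,i}$.

**Lemma 14 (Parabolas).** *For every integer $0\le t\le N^\tau$, the least cost in $D_\tau$ with output $t$ is $t(t-1)/2$. For every integer $0\le q<N^\tau$, the least cost in $P_\tau$ with output $q$ is $q(q+1)/2$.*

*Proof.* Denote the least costs by $\Phi(t)$ and $\Psi(q)$. For any solutions of the two programs,

$$B_jv^+_{j,i}\ \ge\ x_{j,i}(v^+_{j,i}-v^-_{j,i})\ =\ x_{j,i}\big(q_j-(-1)^iq_{j-1}-c_{j,i}\big).\tag{3}$$

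Sum over $i$ and $j$. By the rows of $D_\tau$, the terms containing $q_1,\dots,q_{\tau-1}$ cancel. This gives $\Phi(t)+\Psi(q)\ge tq$.

We now construct solutions with equality when $t\in\{q,q+1\}$. Start with $t_\tau:=t$ and $q_\tau:=q$, and work downwards in $j$. Suppose $0\le q_j<N^j$ and $t_j\in\{q_j,q_j+1\}$.

Let $h:=\lfloor q_j/B_j\rfloor$, and choose $0\le q_{j-1}<B_j$ with $\sigma_{j,h}(q_{j-1})=q_j$. Put
$$x_{j,i}:=\begin{cases}B_j&i<h,\\t_j-hB_j&i=h,\\0&i>h.\end{cases}$$
Let $v^+_{j,i}$ and $v^-_{j,i}$ be the positive and negative parts of $q_j-\sigma_{j,i}(q_{j-1})$. This difference is positive for $i<h$, zero for $i=h$, and negative for $i>h$. So (3) holds with equality.

Put $t_{j-1}:=\sum_i(-1)^ix_{j,i}$.

- If $h$ is even, then $t_{j-1}=t_j-hB_j$ and $q_{j-1}=q_j-hB_j$.
- If $h$ is odd, then $t_{j-1}=(h+1)B_j-t_j$ and $q_{j-1}=(h+1)B_j-1-q_j$.

In both cases $t_{j-1}\in\{q_{j-1},q_{j-1}+1\}$, so the construction continues. At $j=1$ it gives $q_0=0$, as required.

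Thus $\Phi(q)+\Psi(q)=q^2$ and $\Phi(q+1)+\Psi(q)=q(q+1)$. It follows that $\Phi(q+1)-\Phi(q)=q$. Since $\Phi(0)=0$, both formulas follow. ∎

Define $wx$ as twice the cost plus the output in $D_\tau$, and as twice the cost minus the output in $P_\tau$. In both programs, *the least value of $wx$ for a given output is the square of that output*. For fixed $\tau$, both programs have $O(N)$ variables, entries $0,\pm1$, and numbers of $O(\log N)$ bits.

For a finite set $Z\subset\mathbb Z^p$, define
$$\varphi_Z(t):=\min\Big(\{-\|t\|_2^2\}\cup\{\|s\|_2^2-2st-1\mid s\in Z\}\Big).$$
This function is concave, being a minimum of concave functions. It differs from $\varphi_\emptyset(t)=-\|t\|_2^2$ only at distance less than one from $Z$. At an integer point $t$, it equals $-\|t\|_2^2-1$ if $t\in Z$, and $-\|t\|_2^2$ otherwise.

We also use the fact, from [1, Section 5.2], that a path on $K-1$ vertices has shape $(k_1,\dots,k_\ell)$. To see this, put $k_1$ equally spaced vertices in the root and recurse on the $k_1+1$ remaining paths.

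### 4.2 Lower Bound for Dual Treedepth

*Proof of the lower bounds in Theorem 2.* The dual graph of $D_K$ is a path on $K-1$ vertices. The same holds for $D_{K-1}$ after we add a variable for its output and a row defining it.

Take the direct sum of $p-p_0$ copies of the first program and $p_0$ copies of the second. Let $C$ return the $p$ outputs. The matrix has the required shape, and $n=\Theta(N)$.

The set $T:=CX$ is a grid of at least $N^{pK-p_0}$ points. Over $t\in T$, the least value of $wx$ is $\|t\|_2^2$. By strict convexity, every $(t,\|t\|_2^2)$ with $t\in T$ is a lower vertex. This proves (a).

For (b), choose $s\in T$ uniformly and take $\varphi:=\varphi_{\{s\}}$. The optimum is $-1$, and every optimal solution has $Cx=s$.

Consider an algorithm that makes at most $Q$ evaluations. Fix its random choices and run it with $\varphi_\emptyset$ for at most $Q$ evaluations. Each query is at distance less than one from at most $2^p$ grid points. So for all but $2^pQ$ values of $s$, the true run is identical to this one. Its output is optimal for at most one $s$.

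The success probability is therefore at most $(2^pQ+1)/|T|$. This forces $Q=\Omega(n^{pK-p_0})$. ∎

### 4.3 Lower Bound for Primal Treedepth

*Proof of the lower bounds in Theorem 1.* Let $\ell\ge2$ and $k_\ell\ge2$, and put $\tau:=E-1$. Add variables $z_1,\dots,z_N$ to $P_\tau$, with rows $z_h=q_\tau$ and the bounds of $q_\tau$.

The variables $q_1,\dots,q_\tau$ induce a path in the primal graph, and this path has shape $(k_1,\dots,k_{\ell-1})$. Each row involves at most two consecutive variables of the path and at most two variables that occur nowhere else. Giving each row its own scenario yields a primal layout of the required shape. Again $n=\Theta(N)$.

Use the separable concave objective
$$N\,wx+\sum_{h=1}^N\varphi_{Z_h}(z_h).$$
Choose a pair $(h,s)$ with $1\le h\le N$ and $0\le s<N^\tau$ uniformly. Put $Z_h:=\{s\}$ and leave the other sets empty. The optimum is $-1$, and every optimal solution has $q_\tau=s$.

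Compare again with the run in which all sets are empty. One evaluation detects at most two pairs, and one output is optimal for at most $N$ pairs. With $Q$ evaluations, the success probability is at most $(2Q+N)/N^E$. Hence $Q=\Omega(n^E)$.

For treedepth $d$, take the shape $(1,\dots,1,2)$ of length $d-1$. It has treedepth at most $d$, and $E=2^{d-2}$. ∎

*Proof of Corollary 3.* The dual case is the construction of Section 4.2 with $p=p_0=1$. For the primal case, apply the same argument to $P_{E-1}$ with objective $wx+\varphi_{\{s\}}(q_\tau)$ and $E=2^{d-2}$. In both cases, one comparison of $f$ can be answered with two evaluations of $\varphi_{\{s\}}$. ∎

### 4.4 Objectives Given by Circuits

Under a standard hypothesis, the lower bounds persist when the algorithm can inspect the objective.

**Proposition 15.** *Let $e\ge2$ be the exponent in Theorem 1 or Theorem 2(b). Suppose Boolean circuits compute the concave functions on the integer points of their ranges. Assuming the Strong Exponential Time Hypothesis, for no $0<\varepsilon\le1$ can (IP) be solved in time $n^{e-\varepsilon}$ times a polynomial in the size of the largest circuit.*

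*Proof.* Take a CNF formula with $\nu$ variables and put $N:=2^{\lceil\nu/e\rceil}$. The relevant construction has at least $N^e\ge2^\nu$ positions for a dent, namely the points $s$ or the pairs $(h,s)$. Read a truth assignment from the binary digits of each position. Let $Z$, or the sets $Z_h$, contain the positions of the satisfying assignments.

On integer points, the resulting concave functions have circuits of size polynomial in the formula. The optimum is negative exactly when the formula is satisfiable. The assumed algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/e)\nu}$ times a polynomial in the size of the formula. ∎
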